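# Strong Equivalence in Answer Set Programming with Constraints under Program Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar, Fandinno, Schaub and Wanko characterized strong equivalence of logic programs with constraints in the logic of Here-and-There with constraints ($\mathrm{HT}_c$), taking arbitrary $\mathrm{HT}_c$-theories as contexts. We solve the problem for contexts that are themselves programs. We work under their assumptions: a compositional theory with an absolute complement, external atoms closed under complement, and founded atoms only in heads. Then, two programs have the same answer sets in every program context iff their translations are equivalent in $\mathrm{HT}_c$ extended by excluded middle for the definedness of theory variables. For a fixed set of external atoms, plain $\mathrm{HT}_c$ is complete exactly when every variable of a theory atom occurs in an external atom; otherwise, it misses exponential simplifications. We also give characterizations for solvers that display only some variables, or only one assignment per stable model, as `clingo[DL]` does. When theory stable models are compared instead of answer sets, we obtain a characterization over every abstract theory. For finite programs with linear integer constraints, our equivalences on answer sets are $\mathsf{coNP}$-complete. So is the original notion, whose known upper bound was $\Pi^p_2$.

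## 1 Introduction

Hybrid solvers such as `clingcon` (Banbara et al. 2017) and `clingo[DL]` (Janhunen et al. 2017) let Answer Set Programming (ASP) delegate numerical conditions to an external theory. Encodings for these solvers are often tuned by adding implied constraints or merging cases. Such a rewriting is safe if it preserves the answer sets whatever other rules are present. For regular programs, this property is *strong equivalence*, and it coincides with equivalence in the logic of Here-and-There (HT; Lifschitz et al. 2001).

Cabalar et al. (2025) carry this result over to programs with constraints. They translate a program $P$ into a theory $\tau(P)$ in the logic of Here-and-There with constraints ($\mathrm{HT}_c$; Cabalar et al. 2016). Their main result, Theorem 5, says that $\tau(P)$ and $\tau(Q)$ are interchangeable within every $\mathrm{HT}_c$-*theory* iff they are equivalent in $\mathrm{HT}_c$. Their Corollary 2 notes that $P$ and $Q$ are then interchangeable within every *program*. The converse is not addressed there, and it turns out to be false.

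To see why, consider two rules bounding the speed `x` of a vehicle:

```
&sum{x} <= 80  :- rain.
&sum{x} <= 130 :- not rain.
```

Suppose that `x` receives a value only when a constraint on it is derived. May we replace the second rule by the fact `&sum{x} <= 130`? The two versions are not equivalent in $\mathrm{HT}_c$. They are separated by a formula that derives `rain` from `x` being defined. But a program cannot express this dependency, because a variable in a rule body is external and thus always defined. We show that the replacement is safe in every program.

Our main result, in Section 5, identifies the logic that validates exactly the safe replacements. Under the assumptions of Cabalar et al. (2025), it is $\mathrm{HT}_c$ with the axiom $\mathit{def}(x)\lor\neg\mathit{def}(x)$ for each theory variable $x$. The compared programs and the context may all have different external atoms. We also determine exactly when the new axioms are needed. The proof uses a theorem on $\mathrm{HT}_c$-theories with restricted rule bodies (Section 3), which contains the earlier characterization as a special case, and an analysis of the translation (Section 4).

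Section 5 further treats solvers with partial output. This includes the semantics of `clingo[DL]` given by Cabalar et al. (2026b), who propose to define its strong equivalence through a bound-founded variant of HT, again with theories as contexts. For theory stable models, we remove all assumptions on the external theory. Section 6 determines the complexity of comparing answer sets.

## 2 The Logic of Here-and-There with Constraints

A *signature* consists of a set $\mathcal X$ of variables, each with a non-empty domain, and a set $\mathcal C$ of *constraint atoms*. Giving each variable its own domain replaces the domain axioms of Cabalar et al. (2025). A *valuation* $v$ is a partial function sending variables to values in their domains. We identify it with its graph and write $\mathit{dom}(v)$ for the set of variables it defines.

Each $c\in\mathcal C$ has a finite, non-empty set $\mathit{vars}(c)$ of variables and a *denotation* $[\![c]\!]$, which is a set of valuations. Membership of $v$ in $[\![c]\!]$ depends only on $v|_{\mathit{vars}(c)}$ and is preserved when $v$ is extended. We put
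$$\mathit{At}(v)=\{c\in\mathcal C\mid v\in[\![c]\!]\}.$$
The atom $\mathit{def}(x)$, if present, has the single variable $x$ and holds in $v$ iff $x\in\mathit{dom}(v)$.

Formulas are built from atoms and $\bot$ with $\land,\lor,\to$, and $\neg\varphi$ abbreviates $\varphi\to\bot$. A *theory* is a set of formulas. An *interpretation* is a pair $\langle h,t\rangle$ of valuations with $h\subseteq t$. It satisfies an atom $c$ iff $c\in\mathit{At}(h)$. The clauses for $\bot,\land,\lor$ are classical, and
$$\langle h,t\rangle\models\varphi\to\psi\quad\text{iff}\quad\langle w,t\rangle\not\models\varphi\ \text{ or }\ \langle w,t\rangle\models\psi,\ \text{ for each }w\in\{h,t\}.$$
We write $t\models\varphi$ for $\langle t,t\rangle\models\varphi$, and $\Gamma\equiv\Gamma'$ when two theories have the same models. Satisfaction depends only on $\mathit{At}(h)$ and $\mathit{At}(t)$. It is also *persistent*: $\langle h,t\rangle\models\varphi$ implies $t\models\varphi$. A valuation $t$ is a *stable model* of $\Gamma$ if $t\models\Gamma$ and no $\langle h,t\rangle$ with $h\subsetneq t$ is a model of $\Gamma$.

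For $Z\subseteq\mathcal X$, we define
$$\mathit{Def}(Z)=\{\mathit{def}(x)\mid x\in Z\},\qquad \mathit{EM}(Z)=\{\mathit{def}(x)\lor\neg\mathit{def}(x)\mid x\in Z\}.$$
Thus, $\langle h,t\rangle\models\mathit{EM}(Z)$ iff $h$ and $t$ agree on $Z$.

A *regular atom* $a$ is a variable with a one-element domain, identified with the atom $\mathit{def}(a)$. Reading all atoms of a theory as regular ones yields its usual HT-models and its *regular stable models*, written with sets of atoms.

## 3 Strong Equivalence in $\mathrm{HT}_c$

Logic programs with constraints restrict the atoms that may occur in rule bodies. We first study this kind of restriction in an arbitrary signature. Fix $\mathcal B\subseteq\mathcal C$, and let $\mathit{At}_{\mathcal B}(v)=\mathit{At}(v)\cap\mathcal B$.

**Definition 1 ($\mathcal B$-theory).** A theory is a *$\mathcal B$-theory* if every atom occurring in the antecedent of an implication, including under negation, belongs to $\mathcal B$. It is *unary* if it consists of atoms and of implications $b\to c$ with $b\in\mathcal B$ and $c\in\mathcal C$.

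**Definition 2 (Saturated interpretation).** A valuation $t$ is *reduced* if $\mathit{At}(g)\neq\mathit{At}(t)$ for all $g\subsetneq t$. An interpretation $\langle h,t\rangle$ is *saturated* if $t$ is reduced and there is no $g\subseteq t$ with $\mathit{At}(h)\subsetneq\mathit{At}(g)$ and $\mathit{At}_{\mathcal B}(g)=\mathit{At}_{\mathcal B}(h)$.

In particular, $\langle t,t\rangle$ is saturated iff $t$ is reduced.

Contexts with a restricted body alphabet, and the idea of maximizing the here-world, are due to Woltran (2008). His approach was extended to propositional theories by Fink (2011) and to HEX-programs by Redl (2019). Woltran takes maximality among the models of the program at hand. We impose the restriction on the compared theories too, and obtain one fixed class of interpretations, that is, a monotonic logic.

The first lemma says that saturated models determine stable models. Its proof is given at the end of the paper.

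**Lemma 1.** A valuation $t$ is a stable model of a $\mathcal B$-theory $\Gamma$ iff

1. $t$ is reduced and $t\models\Gamma$,
2. no saturated $\langle h,t\rangle$ with $h\ne t$ is a model of $\Gamma$, and
3. no reduced $g\subsetneq t$ with $\mathit{At}_{\mathcal B}(g)=\mathit{At}_{\mathcal B}(t)$ satisfies $g\models\Gamma$.

Conversely, a context can detect every saturated model. The construction adapts that of Lifschitz et al. (2001) and Woltran (2008).

**Lemma 2.** Let $\langle h,t\rangle$ be a saturated model of $\Gamma$ but not of $\Gamma'$. Then, for some unary $\mathcal B$-theory $\Delta$, the valuation $t$ is a stable model of exactly one of $\Gamma\cup\Delta$ and $\Gamma'\cup\Delta$.

*Proof.* By persistence, $t\models\Gamma$.

*Case 1:* $t\not\models\Gamma'$. Take $\Delta=\mathit{At}(t)$. Since $t$ is reduced, it is a stable model of $\Gamma\cup\Delta$. It does not satisfy $\Gamma'\cup\Delta$.

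*Case 2:* $t\models\Gamma'$. Then $h\neq t$. Take
$$\Delta=\mathit{At}(h)\cup\{b\to c\mid b\in\mathit{At}_{\mathcal B}(t)\setminus\mathit{At}(h),\ c\in\mathit{At}(t)\}.$$
As $\langle h,t\rangle\models\Gamma\cup\Delta$, the valuation $t$ is not stable for $\Gamma\cup\Delta$. Moreover, $t\models\Gamma'\cup\Delta$.

Let $\langle g,t\rangle\models\Gamma'\cup\Delta$. Then $\mathit{At}(h)\subseteq\mathit{At}(g)$, and the inclusion is strict because $\langle h,t\rangle\not\models\Gamma'$. By saturation, $\mathit{At}(g)\setminus\mathit{At}(h)$ contains some $b\in\mathcal B$. The implications in $\Delta$ give $\mathit{At}(g)=\mathit{At}(t)$, so $g=t$. Hence, $t$ is stable for $\Gamma'\cup\Delta$. ∎

**Theorem 1.** For $\mathcal B$-theories $\Gamma$ and $\Gamma'$, the following are equivalent:

1. $\Gamma\cup\Delta$ and $\Gamma'\cup\Delta$ have the same stable models for every $\mathcal B$-theory $\Delta$;
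2. this holds for every unary $\mathcal B$-theory $\Delta$;
3. $\Gamma$ and $\Gamma'$ have the same saturated models.

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Lemma 2. Under 3, the theories $\Gamma\cup\Delta$ and $\Gamma'\cup\Delta$ have the same saturated models. The conditions of Lemma 1 involve no other models, so 1 follows. ∎

The theorem does not need the atoms $\mathit{def}(x)$. When they are available and $\mathcal B$ is given by a set of variables, saturation has a simple axiomatization.

**Corollary 1.** Suppose that $\mathit{def}(x)\in\mathcal C$ for all $x\in\mathcal X$. Let $U\subseteq\mathcal X$ and $\mathcal B=\{c\in\mathcal C\mid\mathit{vars}(c)\subseteq U\}$. Then, $\langle h,t\rangle$ is saturated iff $h$ and $t$ agree outside $U$. Hence, the conditions of Theorem 1 are equivalent to
$$\Gamma\cup\mathit{EM}(\mathcal X\setminus U)\equiv\Gamma'\cup\mathit{EM}(\mathcal X\setminus U).$$

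*Proof.* For $h,g\subseteq t$, we now have $\mathit{At}(h)\subseteq\mathit{At}(g)$ iff $h\subseteq g$. In particular, all valuations are reduced. Also, $\mathit{At}_{\mathcal B}(h)=\mathit{At}_{\mathcal B}(g)$ iff $h|_U=g|_U$. Thus, saturation means that $h$ cannot be extended within $t$ on variables outside $U$. ∎

The case $U=\mathcal X$ gives Theorems 1 and 2 of Cabalar et al. (2025), and thereby their main result.

## 4 Logic Programs with Constraints as $\mathrm{HT}_c$-Theories

### 4.1 Theories and answer sets

We follow Cabalar et al. (2023, 2025). Let $\mathcal A$ be an infinite set of regular atoms. An external theory $\mathfrak T$ provides a set $\mathcal T$ of *theory atoms*, a set $\mathcal X_{\mathfrak T}$ of *theory variables* with a non-empty domain, and an involution $s\mapsto\hat s$ on $\mathcal T$, the *complement*. Each $s\in\mathcal T$ is true or false under each total assignment to $\mathcal X_{\mathfrak T}$. Its truth depends only on a finite, non-empty set $\mathit{vars}(s)=\mathit{vars}(\hat s)$.

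Except in Section 5.3, we keep the assumptions of Cabalar et al. (2025). The theory is *compositional*: a set of atoms is satisfiable iff some assignment makes all of them true. Its complement is *absolute*: every total assignment makes exactly one of $s$ and $\hat s$ true.

A *$\mathcal T$-program* $P$ is a possibly infinite set of rules
$$b\leftarrow\ell_1,\dots,\ell_n$$
together with a set $\mathcal E_P\subseteq\mathcal T$ of *external* atoms, closed under complement. The head $b$ belongs to $\mathcal A\cup\mathcal T\cup\{\bot\}$. Each $\ell_i$ is an atom of $\mathcal A\cup\mathcal E_P$ preceded by at most two negations. The remaining theory atoms are *founded* and occur only in heads. We identify a rule $r$ with the corresponding implication, and write $\mathit{pos}(r)$ for the set of its unnegated regular body atoms.

Programs are joined componentwise, so $\mathcal E_{P\cup R}=\mathcal E_P\cup\mathcal E_R$. A set of atoms used as a program stands for the corresponding facts, with no external atoms. Cabalar et al. (2025) consider the case without double negation in which all programs share one external set.

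**Definition 3 (Answer set; Cabalar et al. 2025).** A set $X\subseteq\mathcal A\cup\mathcal T$ is a *theory stable model* of $P$ if $X\cap\mathcal T$ is satisfiable and $X$ is a regular stable model of $P\cup\{s\lor\hat s\mid s\in\mathcal E_P\}$. Let $V_X$ consist of the assignments satisfying $X\cap\mathcal T$, each restricted to $\mathit{vars}(X\cap\mathcal T)$. Every pair $(X\cap\mathcal A,v)$ with $v\in V_X$ is an *answer set* of $P$, said to *stem from* $X$.

### 4.2 $\mathrm{HT}_c$-characterization

We use the signature with variables $\mathcal A\cup\mathcal X_{\mathfrak T}$ and atoms $\mathcal A\cup\mathcal T\cup\mathit{Def}(\mathcal X_{\mathfrak T})$. A valuation is written $(Y,v)$, where $Y\subseteq\mathcal A$ and $v$ is a partial assignment. It satisfies $s\in\mathcal T$ iff $v$ defines $\mathit{vars}(s)$ and these values make $s$ true. The translation of $P$ is
$$\tau(P)=P\cup\mathit{Def}(\mathit{vars}(\mathcal E_P)).$$
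Note that $\tau(P\cup R)=\tau(P)\cup\tau(R)$.

The denotation displayed by Cabalar et al. (2025) mentions all of $\mathcal X_{\mathfrak T}$ where we use $\mathit{vars}(s)$. Ours is the reading required by their condition that an atom depends only on its own variables. We therefore include a proof of their correspondence theorem for it.

For a valuation $t$, let $P_t$ be the set of rules of $P$ whose bodies $t$ satisfies, and define
$$\begin{aligned}
N_P(t)&=\{a\leftarrow\mathit{pos}(r)\mid r\in P_t\text{ has head }a\in\mathcal A\},\\
D_P(t)&=\mathit{vars}(\mathcal E_P)\cup\mathit{vars}(\{s\in\mathcal T\mid s\text{ is a head in }P_t\}).
\end{aligned}$$

**Lemma 3.** Let $t=(Y,v)$ satisfy $\tau(P)$.

1. An interpretation $\langle(H,u),t\rangle$ is a model of $\tau(P)$ iff $u$ defines $\mathit{vars}(\mathcal E_P)$, the set $H$ is closed under $N_P(t)$, and $u$ defines $\mathit{vars}(s)$ for every $r\in P_t$ with head $s\in\mathcal T$ and $\mathit{pos}(r)\subseteq H$.
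2. If a partial assignment $u$ agrees with $v$ on $D_P(t)$, then $(Y,u)\models\tau(P)$ and $P_{(Y,u)}=P_t$.
3. For $Z\subseteq\mathcal X_{\mathfrak T}$, the valuation $t$ is a stable model of $\tau(P)\cup\mathit{Def}(Z)$ iff $Y$ is the least model of $N_P(t)$ and $\mathit{dom}(v)=D_P(t)\cup Z$.

*Proof.* (1) Once $u$ defines $\mathit{vars}(\mathcal E_P)$, external atoms have the same truth value in $u$ and $v$. The interpretation then satisfies the body of $r$ iff $r\in P_t$ and $\mathit{pos}(r)\subseteq H$. The head of such a rule holds in $t$, so it holds in $(H,u)$ iff its variables are defined there.

(2) Note that $v$ defines $D_P(t)$. All bodies of $P$, and all heads of $P_t$, depend only on $Y$ and the values on $D_P(t)$.

(3) Both sides imply $Z\subseteq\mathit{dom}(v)$, so assume this. The set $Y$ is closed under $N_P(t)$. By (1), a model $\langle(H,u),t\rangle$ with $H\subsetneq Y$ exists iff some $H\subsetneq Y$ is closed, since we may take $u=v$. Also, $\langle(Y,u),t\rangle$ is a model iff $u$ defines $D_P(t)\cup Z$. ∎

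**Proposition 1 (cf. Cabalar et al. 2025, Theorem 4; 2023, Proposition 8).** The answer sets of $P$ are the stable models of $\tau(P)$. Each stems from a unique theory stable model. Two of them stem from the same one iff they satisfy the same atoms of $\mathcal A\cup\mathcal E_P$.

The proof is deferred to the end of the paper. The next result connects programs with Section 3.

**Proposition 2.** Every $\tau(P)$ is equivalent in $\mathrm{HT}_c$ to an $\mathcal A$-theory.

*Proof.* Remove each theory literal from the body of its rule and add a disjunct to the head: $\hat s$ for the literals $s$ and $\neg\neg s$, and $s$ for $\neg s$. In a model of $\mathit{Def}(\mathit{vars}(\mathcal E_P))$, the literal and the disjunct each have the same truth value in both worlds, and exactly one of them holds. So the models do not change. ∎

## 5 Strong Equivalence of $\mathcal T$-programs

### 5.1 Program contexts

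We now take up the question from the introduction.

**Definition 4 (Strong equivalence under program contexts).** $\mathcal T$-programs $P$ and $Q$ are *strongly equivalent* if $P\cup R$ and $Q\cup R$ have the same answer sets for every $\mathcal T$-program $R$.

We abbreviate $\mathit{EM}(\mathcal X_{\mathfrak T})$ by $\mathit{EM}$ and call its models *rigid*. They have the form $\langle(H,v),(Y,v)\rangle$, which we write as $\langle H,Y,v\rangle$. By Lemma 3,
$$\langle H,Y,v\rangle\models\tau(P)\quad\text{iff}\quad(Y,v)\models\tau(P)\text{ and }H\text{ is closed under }N_P(Y,v).\tag{1}$$
A program is *simple* if it has no external atoms and consists of facts $a$ and rules $a\leftarrow b$ with $a,b\in\mathcal A$. Although simple contexts never mention the external theory, they detect every rigid model.

**Lemma 4.** Let $\langle H,Y,v\rangle$ be a model of $\tau(P)$ but not of $\tau(Q)$. Then, there are $v_0\subseteq v$ and a simple program $R$ over $Y$ such that $(Y,v_0)$ is an answer set of exactly one of $P\cup R$ and $Q\cup R$.

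*Proof.* Let $v_0$ be the restriction of $v$ to $D_P(Y,v)$, and let $t=(Y,v_0)$. By Lemma 3(2), $t\models\tau(P)$ and $P_t=P_{(Y,v)}$. Thus, $\mathit{dom}(v_0)=D_P(t)$ and $H$ is closed under $N_P(t)$. By Lemma 3(3), $t$ is an answer set of $P\cup Y$. If it is not one of $Q\cup Y$, take $R=Y$.

Otherwise, $t\models\tau(Q)$ and $\mathit{dom}(v_0)=D_Q(t)$. Lemma 3(2), now applied to $Q$ and $t$, gives $(Y,v)\models\tau(Q)$ and $Q_{(Y,v)}=Q_t$. By (1), $H$ is not closed under $N_Q(t)$; in particular, $H\ne Y$. Take
$$R=H\cup\{a\leftarrow b\mid a,b\in Y\setminus H\}.$$
The only subsets of $Y$ closed under $R$ are $H$ and $Y$. So the least model of $N_P(t)\cup R$ is $H$, while that of $N_Q(t)\cup R$ is $Y$. By Lemma 3(3), $t$ is an answer set of $Q\cup R$ but not of $P\cup R$. ∎

**Theorem 2 (Main Result).** Let $P$ and $Q$ be $\mathcal T$-programs over a compositional theory with an absolute complement. The following are equivalent:

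1. $P$ and $Q$ are strongly equivalent;
2. $P\cup R$ and $Q\cup R$ have the same answer sets for every simple program $R$;
3. $\tau(P)\cup\mathit{EM}\equiv\tau(Q)\cup\mathit{EM}$ in $\mathrm{HT}_c$;
4. $\tau(P)\cup\Delta$ and $\tau(Q)\cup\Delta$ have the same stable models for every $\mathcal A$-theory $\Delta$.

*Proof.* Clearly 1 implies 2. By Lemma 4, 2 implies 3. By Proposition 2 and Corollary 1 with $U=\mathcal A$, 3 implies 4. Finally, 4 implies 1 by Proposition 1, since $\tau(R)$ is equivalent to an $\mathcal A$-theory. ∎

By item 2, the theorem remains true if $P$, $Q$ and all contexts must share one external set. By item 4, disjunctions of theory atoms in the heads of a context add no separating power. The axioms $\mathit{EM}$ serve only to compare programs. Adding them to $\tau(P)$ would in general change its stable models.

In our example, there are no external atoms. For both versions, the rigid models are the triples $\langle H,Y,v\rangle$ with $v(x)\le130$, and with $v(x)\le80$ if $\mathit{rain}\in Y$. Hence, the replacement is safe. However, $\langle(\emptyset,\emptyset),(\{\mathit{rain}\},\{x\mapsto50\})\rangle$ satisfies the two original rules and falsifies the new fact. The next theorem shows exactly when such discrepancies occur, and that they can be large.

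**Theorem 3.** Consider the programs with a fixed external set $\mathcal E$.

1. If $\mathit{vars}(\mathcal T)=\mathit{vars}(\mathcal E)$, then $P$ and $Q$ are strongly equivalent iff $\tau(P)\equiv\tau(Q)$.
2. Otherwise, for every $n\ge1$, there is a program $P_n$ with $n$ regular atoms that is strongly equivalent to a single fact, while every $Q$ with $\tau(Q)\equiv\tau(P_n)$ has at least $2^n$ rules.

*Proof.* (1) By Lemma 3(1), $\langle(H,u),(Y,v)\rangle\models\tau(P)$ iff $u$ defines $\mathit{vars}(\mathcal E)$ and $\langle H,Y,v\rangle\models\tau(P)$. So the rigid models determine all models.

(2) Choose $s\in\mathcal T$ and $x\in\mathit{vars}(s)\setminus\mathit{vars}(\mathcal E)$. Fix a total assignment $w$. Replacing $s$ by $\hat s$ if necessary, assume that $w$ satisfies $s$. Let $A_n$ be a set of $n$ regular atoms. For each $Y\subseteq A_n$, let $P_n$ contain the rule with head $s$ and body $Y\cup\{\neg a\mid a\in A_n\setminus Y\}$. Every valuation satisfies one of these bodies. Hence, $P_n$ and the fact $s$ have the same rigid models, and Theorem 2 applies.

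Let $u$ be $w$ with $x$ made undefined. For $H\subseteq Y\subseteq A_n$, put $I_{H,Y}=\langle(H,u),(Y,w)\rangle$. Then $(Y,w)\models\tau(P_n)$, and $I_{H,Y}\models\tau(P_n)$ iff $H\ne Y$.

Suppose that $\tau(Q)\equiv\tau(P_n)$. Since $I_{Y,Y}\not\models\tau(Q)$, Lemma 3(1) gives a rule $r_Y\in Q_{(Y,w)}$ whose head contains $x$. For $H=\mathit{pos}(r_Y)$, the interpretation $I_{H,Y}$ also falsifies $r_Y$. Therefore $\mathit{pos}(r_Y)=Y$, and the $2^n$ rules $r_Y$ are distinct. ∎

The first case covers the semantics of `clingcon` in which all variables are always defined (Cabalar et al. 2026a).

### 5.2 Partial output

Solvers often report only part of the answer sets. We treat two common situations. Both rely on the following lemma, which separates programs without inspecting the values in an answer set.

**Lemma 5.** Let $\langle H,Y,v\rangle$ be a model of $\tau(P)$ but not of $\tau(Q)$. Then, for some program $R$ without external atoms, exactly one of $P\cup R$ and $Q\cup R$ has an answer set $(Y,u)$ with $\mathit{dom}(u)\subseteq\mathit{dom}(v)$.

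*Proof.* Let $\mathcal T_0$ consist of the theory atoms in $P$, $Q$, $\mathcal E_P$ and $\mathcal E_Q$, and their complements. Let $S$ be the set of atoms of $\mathcal T_0$ satisfied by $v$. Lemma 4, applied to $P\cup S$ and $Q\cup S$, yields $v_0\subseteq v$ and a simple program $R_0$. Put $R=S\cup R_0$. Name the programs $P\cup R$ and $Q\cup R$ as $P_1$ and $P_2$, so that $(Y,v_0)$ is an answer set of $P_1$ only.

Consider any answer set $(Y,u)$ of $P_i$ with $\mathit{dom}(u)\subseteq\mathit{dom}(v)$. It satisfies the facts $S$. If it satisfies $s\in\mathcal T_0$, then $v$ defines $\mathit{vars}(s)$, so $s\in S$ or $\hat s\in S$. The latter is impossible. Hence, $u$ satisfies exactly the atoms $S$ of $\mathcal T_0$.

It follows that $S$ contains the theory heads of all rules whose bodies $(Y,u)$ satisfies, and one atom from each complementary pair of external atoms. Thus, $\mathit{dom}(u)=D_{P_i}(Y,u)=\mathit{vars}(S)$.

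If $P_2$ had such an answer set $(Y,u)$, then $u$ and $v_0$ would have the same domain and satisfy the same atoms of $\mathcal T_0$. By Lemma 3(3), $(Y,v_0)$ would be an answer set of $P_2$, a contradiction. ∎

If $P$ and $Q$ and their external sets are finite, we may first restrict $H$ and $Y$ to the atoms occurring in them. The contexts in Lemmas 4 and 5 are then finite.

First, suppose that only the theory variables in $W\subseteq\mathcal X_{\mathfrak T}$ are displayed, although contexts may use all variables. This is a form of projection in the sense of Eiter et al. (2005). Call $P$ and $Q$ *$W$-equivalent* if, for every $R$, the answer sets $(Y,v)$ of $P\cup R$ and of $Q\cup R$ yield the same set of pairs $(Y,v|_W)$.

**Theorem 4.** Let $Z=\mathcal X_{\mathfrak T}\setminus W$. Programs $P$ and $Q$ are $W$-equivalent iff
$$\tau(P)\cup\mathit{EM}\cup\mathit{Def}(Z)\equiv\tau(Q)\cup\mathit{EM}\cup\mathit{Def}(Z).$$

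*Proof.* *If.* By Proposition 2 and Corollary 1, the theories $\tau(P\cup R)\cup\mathit{Def}(Z)$ and $\tau(Q\cup R)\cup\mathit{Def}(Z)$ have the same stable models. By Lemma 3(2) and (3), these are exactly the answer sets of the respective program, extended by arbitrary values for the undefined variables in $Z$. Such extensions do not affect the pairs $(Y,v|_W)$.

*Only if.* Suppose that $\langle H,Y,v\rangle$, with $Z\subseteq\mathit{dom}(v)$, satisfies just one of $\tau(P)$ and $\tau(Q)$. For any $u$, the condition $\mathit{dom}(u)\subseteq\mathit{dom}(v)$ depends only on $u|_W$. So the context from Lemma 5 refutes $W$-equivalence. ∎

Second, suppose that one assignment is reported per theory stable model. Let $\omega$ be any function choosing an element from each set of the form $V_X$. The *$\omega$-answer sets* of $P$ are the pairs $(X\cap\mathcal A,\omega(V_X))$ for its theory stable models $X$. Call $P$ and $Q$ *$\omega$-equivalent* if $P\cup R$ and $Q\cup R$ have the same $\omega$-answer sets for every $R$. The characterization turns out not to depend on $\omega$.

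**Theorem 5.** Programs $P$ and $Q$ are $\omega$-equivalent iff

1. $\tau(P)\cup\mathit{EM}\equiv\tau(Q)\cup\mathit{EM}$, and
2. whenever $(Y,v)$ and $(Y,v')$ satisfy $\tau(P)$, they satisfy the same atoms of $\mathcal E_P$ iff they satisfy the same atoms of $\mathcal E_Q$.

*Proof.* *If.* By Theorem 2, $P\cup R$ and $Q\cup R$ have the same answer sets. By item 2 and Proposition 1, the two programs group them into theory stable models in the same way. So $\omega$ makes the same choices.

*Only if.* If item 1 fails, take the context from Lemma 5. All members of a set $V_X$ have the same domain. So exactly one of the two programs has an $\omega$-answer set $(Y,u)$ with $\mathit{dom}(u)\subseteq\mathit{dom}(v)$.

Now let item 1 hold and item 2 fail. The same valuations satisfy $\tau(P)$ and $\tau(Q)$. By symmetry, we may thus assume that $(Y,v)$ and $(Y,v')$ agree on $\mathcal E_P$ but not on $\mathcal E_Q$. Let $R$ consist of the facts $Y$ and the atoms of $\mathcal E_P$ satisfied by $v$.

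Restrict $v$ and $v'$ to $D_P(Y,v)=D_P(Y,v')$. By Lemma 3, this gives answer sets of $P\cup R$, and hence of $Q\cup R$. They therefore define $\mathit{vars}(\mathcal E_Q)$ and still disagree on $\mathcal E_Q$. By Proposition 1, $Q\cup R$ has at least two $\omega$-answer sets with regular part $Y$. Program $P\cup R$ has only one, because $R$ fixes the truth value of every atom in $\mathcal E_P$. ∎

As an instance, take difference constraints $x-y\le d$ over the non-negative integers. Let $\mathcal E_P$ consist of the theory atoms in the bodies of $P$ and their complements. Let $\omega$ choose the pointwise least solution, which exists because solutions are closed under pointwise minima. The $\omega$-answer sets are then the `clingo[DL]`-stable models of Cabalar et al. (2026b). Our separating contexts obey this convention on external atoms, so Theorem 5 characterizes strong equivalence for this semantics.

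Item 2 cannot be dropped. The programs $\{a\leftarrow s,\ a\leftarrow\neg s\}$ obtained with $s=(x-y\le0)$ and with $s=(x-y\le1)$ satisfy only item 1.

### 5.3 Abstract theories

An *abstract theory* has no variables. It specifies only $\mathcal T$, the complement, and an arbitrary family $\mathit{Sat}$ of satisfiable subsets of $\mathcal T$. Cabalar et al. (2025) remark that this lack of structure may obstruct the study of strong equivalence. Section 3 nevertheless yields a characterization when theory stable models are compared.

Fix any $\mathcal E\subseteq\mathcal T$, not necessarily closed under complement. We use the original definitions (Cabalar et al. 2025, Definitions 4 and 5). A set $S\in\mathit{Sat}$ is a *solution* if $S\cup\{\hat s\mid s\in\mathcal E\setminus S\}\in\mathit{Sat}$. A set $X$ is a *$\langle\mathfrak T,\mathcal E\rangle$-stable model* of $P$ if, for some solution $S$, it is a regular stable model of
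$$P\cup(S\cap\mathcal E)\cup\{\bot\leftarrow s\mid s\in\mathcal T\setminus S\text{ is a head in }P\}.\tag{2}$$
We call $X$ *admissible* if $S\cap\mathcal E\subseteq X\cap\mathcal T\subseteq S$ for some solution $S$. In the next result, founded atoms may also occur in bodies.

**Theorem 6.** Let $\mathfrak T$ be any abstract theory, let $\mathcal A\cup\mathcal E\subseteq\mathcal B\subseteq\mathcal A\cup\mathcal T$, and let $P$ and $Q$ be sets of rules with body atoms in $\mathcal B$. The following are equivalent:

1. $P\cup R$ and $Q\cup R$ have the same $\langle\mathfrak T,\mathcal E\rangle$-stable models for every set $R$ of rules with body atoms in $\mathcal B$;
2. $P$ and $Q$ have the same HT-models $\langle H,X\rangle$ with $X$ admissible and $X\setminus H\subseteq\mathcal B\setminus\mathcal E$.

*Proof.* Read all atoms as regular, and let $C=\{s\lor\neg s\mid s\in\mathcal E\}$. Every atom in a regular stable model is the head of a rule. So $X$ is a regular stable model of (2) iff $S\cap\mathcal E\subseteq X\cap\mathcal T\subseteq S$ and $X$ is a regular stable model of $P\cup(X\cap\mathcal E)$. Hence, the $\langle\mathfrak T,\mathcal E\rangle$-stable models of $P$ are the admissible stable models of the $\mathcal B$-theory $P\cup C$.

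By Corollary 1 with $U=\mathcal B$, item 2 says that $P\cup C$ and $Q\cup C$ have the same saturated models with an admissible there-world. Thus, 1 implies 2 by Lemma 2.

Conversely, let $X$ be admissible. Every $G\subseteq X$ with $G\cap\mathcal B=X\cap\mathcal B$ is admissible too, as $\mathcal E\subseteq\mathcal B$. So the conditions of Lemma 1 for $X$ involve only saturated interpretations with admissible there-worlds. Therefore, 2 implies 1. ∎

## 6 Complexity

We return to compositional theories with an absolute complement. Cabalar et al. (2025, Theorem 9) bound the complexity of their notion by $\mathsf{coNP}^{\mathsf O}$, where the oracle $\mathsf O$ decides satisfiability in $\mathfrak T$. For linear integer constraints, this gives $\Pi^p_2$. We show that a single satisfiability test suffices and that no easier problem would do.

Input programs and their external sets are finite. We assume that atoms list their variables and that complements are computable in polynomial time. Let $\mathrm{SMT}(\mathfrak T)$ be the satisfiability problem for Boolean combinations of propositional variables and theory atoms, under total assignments.

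**Theorem 7.** Each of the following problems is equivalent to the complement of $\mathrm{SMT}(\mathfrak T)$ under polynomial-time many-one reductions:

1. deciding $\tau(P)\equiv\tau(Q)$;
2. deciding strong equivalence;
3. deciding $W$-equivalence, for a finite $W$ given in the input.

*Proof.* We adapt the two-copy encoding of HT (Lin 2002; Pearce et al. 2009). For each regular atom or theory variable $z$ in the input, take propositional variables $z^h$ and $z^t$. They say whether $z$ is defined in the two worlds. For $i\in\{h,t\}$, put
$$\bot^i=\bot,\qquad s^i=s\land\bigwedge_{x\in\mathit{vars}(s)}x^i,\qquad(\neg b)^i=\neg b^t,\qquad(\neg\neg b)^i=b^t.$$
Let $\Phi_P$ be the conjunction of all $x^h$ with $x\in\mathit{vars}(\mathcal E_P)$ and of $\ell_1^i\land\dots\land\ell_n^i\to b^i$ for all rules of $P$ and both $i$. Let $\Xi$ be the conjunction of all $z^h\to z^t$.

A total assignment together with truth values satisfying $\Xi$ describes an interpretation of the variables in the input. Every such interpretation arises in this way, and it satisfies $\tau(P)$ iff $\Phi_P$ holds. Hence, $\tau(P)\equiv\tau(Q)$ iff
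$$\Xi\land\neg(\Phi_P\leftrightarrow\Phi_Q)$$
is unsatisfiable. For problem 2, add $x^t\to x^h$ to $\Xi$ for all theory variables $x$. For problem 3, also add $x^h$ for those outside $W$. Theorems 2 and 4 show that these reductions are correct.

Conversely, take an instance $\varphi$ of $\mathrm{SMT}(\mathfrak T)$. Replace each theory atom $s$ by a new regular atom $p_s$, and convert the result into clauses using auxiliary atoms. Let $P$ contain one integrity constraint expressing each clause, together with the rules $s\leftarrow p_s$ and $\hat s\leftarrow\neg p_s$. Let $Q=\{\bot\leftarrow\}$.

If $\varphi$ is satisfiable, some $(Y,w)$ with $w$ total satisfies $\tau(P)$, and all three equivalences fail. If some $(Y,v)$ satisfies $\tau(P)$, then $Y$ and any total extension of $v$ satisfy $\varphi$. So for unsatisfiable $\varphi$, neither translation has a model, and all three equivalences hold. ∎

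The proof also applies to a fixed infinite external set shared by all programs, provided that its variables can be recognized in polynomial time.

**Corollary 2.** Suppose that satisfiability of finite sets of theory atoms is in $\mathsf{NP}$. Then, the three problems of Theorem 7 and $\omega$-equivalence are $\mathsf{coNP}$-complete. This holds in particular for linear integer constraints and for difference constraints.

*Proof.* For $\mathrm{SMT}(\mathfrak T)$, guess truth values for all atoms, with a certificate that the true theory atoms and the complements of the false ones are jointly satisfiable. Thus, the problem is in $\mathsf{NP}$. It contains propositional satisfiability, so Theorem 7 gives the first claim.

A violation of item 2 of Theorem 5 is certified by $Y$ and two such guesses, each with a set of defined variables. So $\omega$-equivalence is in $\mathsf{coNP}$. The hardness reduction above applies to it as well, since item 2 is vacuous when $\tau(P)$ has no model.

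For linear integer constraints, guess $<$ or $>$ for each disequation and use that integer programming is in $\mathsf{NP}$ (Papadimitriou 1981). ∎

## 7 Conclusion

For compositional theories with an absolute complement, the replacements that are safe in every $\mathcal T$-program are exactly those valid in $\mathrm{HT}_c$ with excluded middle for the definedness of theory variables. This criterion and the one of Cabalar et al. (2025) correspond to two choices of the atoms allowed in rule bodies. For a fixed set of external atoms, they differ as soon as a theory atom has a variable occurring in no external atom. Both can be checked with one call to an SMT solver.

Our results concern ground programs and atoms whose truth is preserved when a valuation is extended. They do not cover the conditional terms and non-strict aggregates of `flingo` (Cabalar et al. 2026a), which are a natural next step.

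## Proofs

### Proof of Lemma 1

**Lemma 6.** Let $\varphi$ be a formula of a $\mathcal B$-theory, and let $h,g\subseteq t$.

1. If $\mathit{At}(h)\subseteq\mathit{At}(g)$, $\mathit{At}_{\mathcal B}(h)=\mathit{At}_{\mathcal B}(g)$ and $\langle h,t\rangle\models\varphi$, then $\langle g,t\rangle\models\varphi$.
2. If $\mathit{At}_{\mathcal B}(h)=\mathit{At}_{\mathcal B}(t)$, then $\langle h,t\rangle\models\varphi$ iff $h\models\varphi$.

*Proof.* We use induction on $\varphi$. Only the case $\psi\to\chi$ needs an argument. Here, all atoms of $\psi$ belong to $\mathcal B$.

For (1), $\psi$ has the same truth value in $\langle h,t\rangle$ and $\langle g,t\rangle$, and the condition at $\langle t,t\rangle$ is unchanged. The induction hypothesis for $\chi$ gives the claim.

For (2), $\psi$ has the same truth value in $\langle h,h\rangle$, $\langle h,t\rangle$ and $\langle t,t\rangle$. If it is false, both sides hold. If it is true, persistence reduces the left side to $\langle h,t\rangle\models\chi$, while the right side amounts to $h\models\chi$. The induction hypothesis applies. ∎

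**Lemma 7.**

1. Every valuation $h$ contains a reduced $g$ with $\mathit{At}(g)=\mathit{At}(h)$.
2. If $t$ is reduced and $h\subseteq t$, there is a saturated $\langle g,t\rangle$ with $\mathit{At}(h)\subseteq\mathit{At}(g)$ and $\mathit{At}_{\mathcal B}(h)=\mathit{At}_{\mathcal B}(g)$.

*Proof.* (1) Consider a non-empty chain of valuations $g\subseteq h$ with $\mathit{At}(g)=\mathit{At}(h)$. On each finite set of variables, its intersection agrees with some member of the chain. So the intersection satisfies the same atoms as $h$. By Zorn's lemma, there is a minimal such $g$, and it is reduced.

(2) Identify the valuations $g\subseteq t$ with the points of the compact space $\{0,1\}^{\mathit{dom}(t)}$. Each atom depends on finitely many coordinates, so it defines a set that is both open and closed. Hence,
$$K=\{g\subseteq t\mid\mathit{At}(h)\subseteq\mathit{At}(g),\ \mathit{At}_{\mathcal B}(g)=\mathit{At}_{\mathcal B}(h)\}$$
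is closed, and it contains $h$. Given a chain of sets $\mathit{At}(g_i)$ with $g_i\in K$, the sets $\{g\in K\mid\mathit{At}(g_i)\subseteq\mathit{At}(g)\}$ are non-empty, closed and nested. By compactness, they have a common point. Zorn's lemma thus gives $g\in K$ with $\mathit{At}(g)$ maximal, and $\langle g,t\rangle$ is saturated. ∎

*Proof of Lemma 1.* *Left to right.* Let $t$ be stable. Any $g\subsetneq t$ with $\mathit{At}(g)=\mathit{At}(t)$ would give a model $\langle g,t\rangle$, so item 1 holds. Item 2 is immediate, and item 3 follows from Lemma 6(2).

*Right to left.* Assume the three items, and suppose that $\langle h,t\rangle\models\Gamma$ with $h\subsetneq t$.

If $\mathit{At}_{\mathcal B}(h)=\mathit{At}_{\mathcal B}(t)$, then $h\models\Gamma$ by Lemma 6(2). The reduced $g\subseteq h$ from Lemma 7(1) satisfies the same atoms as $h$, and so contradicts item 3.

Otherwise, take $\langle g,t\rangle$ from Lemma 7(2). It is a model of $\Gamma$ by Lemma 6(1). Moreover, $g\ne t$ because $\mathit{At}_{\mathcal B}(g)\neq\mathit{At}_{\mathcal B}(t)$. This contradicts item 2. ∎

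### Proof of Proposition 1

Let $X\subseteq\mathcal A\cup\mathcal T$, and let $w$ be a total assignment satisfying $X\cap\mathcal T$. Put $Y=X\cap\mathcal A$ and $t=(Y,w)$. Let $E$ be the set of external atoms satisfied by $w$, and let $F$ be the set of theory heads in $P_t$. We claim that $X$ is a theory stable model of $P$ iff
$$t\models\tau(P),\qquad Y\text{ is the least model of }N_P(t),\qquad X\cap\mathcal T=E\cup F.\tag{3}$$

Since the complement is absolute, both sides imply $X\cap\mathcal E_P=E$, so assume this. The rules whose bodies $X$ satisfies are then those of $P_t$. An HT-interpretation $\langle G,X\rangle$ satisfies all disjunctions $s\lor\hat s$ with $s\in\mathcal E_P$ iff $E\subseteq G$.

Hence, $X$ is stable iff no head in $P_t$ is $\bot$ and $X$ is the least superset of $E$ closed under the rules $b\leftarrow\mathit{pos}(r)$, for $r\in P_t$ with head $b$. The regular part of this least set is the least model of $N_P(t)$. If that part equals $Y$, all these rules apply, and the theory part is $E\cup F$. Given the last two conditions of (3), we have $t\models\tau(P)$ iff no head in $P_t$ is $\bot$. This proves the claim.

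Now $\mathit{vars}(E\cup F)=D_P(t)$. Thus, $(Y,v)$ is an answer set iff there is a total $w$ such that $t=(Y,w)$ meets the first two conditions of (3) and $v=w|_{D_P(t)}$. By Lemma 3(2) and (3), this holds iff $(Y,v)$ is a stable model of $\tau(P)$.

Finally, $Y\cup E$ is the set of atoms of $\mathcal A\cup\mathcal E_P$ satisfied by $(Y,v)$. It determines $P_t$ and hence $X=Y\cup E\cup F$. Conversely, it equals $X\cap(\mathcal A\cup\mathcal E_P)$. The remaining assertions follow. ∎
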